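# Optimal Kernels for Distribution-Free Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the kernel energy between the outputs of a demixing model and the product of their marginals. We ask which kernels make this cost free of spurious local minima in the model parameters, whatever the source distributions are. First, we prove that no translation invariant kernel with a spectral density has this property, in any dimension. This rules out the Coulomb, Plummer, Gaussian and energy distance kernels. Second, we give an explicit kernel which has the property for all sources obeying an exponential tail bound. No lower bound on their non-Gaussianity is required, and gradient flow separates them from almost every starting point. Finally, we remove the tail bound by preprocessing. For any invertible mixture of non-constant independent sources, at most one of them Gaussian, every local minimum of the resulting sample cost is a $\sqrt n$-consistent demixing matrix. The sources need have neither densities nor moments.**

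## I. Introduction

Many unsupervised learning methods select a model by minimizing a kernel distance between two sets of samples. The kernel then determines both the statistical properties of the method and the local minima which gradient descent encounters. Hochreiter and Obermayer [12] proposed to choose the kernel by the second criterion. They argued that the Coulomb kernel is optimal if the samples move freely, and they attributed the remaining local optima to the model class. The convergence of Coulomb flows has since been analyzed in detail [5]. Landscapes in parameter space are less well understood; see [1] for some special families.

The application in [12] was independent component analysis (ICA [6]). A demixing model is trained to bring the distribution of its outputs close to the product of their marginals, which requires no knowledge of the sources. With other kernels, the same cost is the characteristic function contrast [4], [9] and, for two outputs, the Hilbert–Schmidt independence criterion [11].

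Local optima are a persistent difficulty for distribution-free contrasts. Kernel contrasts are run with a search over initial points [15], and the entropy contrast has spurious minima [21]. Recent Wasserstein contrasts come with guarantees for the global optimum [13], [17], but have spurious local optima [13]. Contrasts with a provably benign landscape need a nonzero cumulant of a prescribed order [7] or a sign condition on a third derivative [16]. Spectral algorithms [10] avoid the minimization of a contrast. They have been extended to sources with $1+\gamma$ moments, and to sources without moments if the mixing is orthogonal [2].

Can a kernel remove the local minima of ICA for all sources at once? We show that the usual kernels cannot (Theorem 1), and that

$$k_r(x,y)=\Big(\sum_{i\ne j}x_ix_j\,y_iy_j\Big)\sum_{m\ge2}\frac{r^{2m}\,(x\cdot y)^{m-2}}{(m!)^6}\tag{1}$$

can, for an explicit range of $r$ (Theorem 2). The local optima of this model class are therefore a property of the kernel. We then extend the result to arbitrary sources and arbitrary invertible mixing (Theorem 3).

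The kernel (1) is built so that the leading term of its energy is the JADE criterion [3], summed over cumulants of all orders (cf. [19]). The difficulty is that the sources may reveal their non-Gaussianity at unrelated orders and with arbitrarily different strengths. A remainder which is merely small can then overwhelm a weak source. We prove a relative bound on the remainder, and a landscape lemma which tolerates errors of exactly that form.

## II. Cost Functions and Optimality

Let $d\ge2$ and $K\ge1$. We write $\mathcal S_K$ for the class of random vectors $s\in\mathbb R^d$ with independent components such that

$$\mathbb E s_j=0,\qquad \mathbb E s_j^2=1,\qquad \mathbb E|s_j|^m\le K^m m!\quad(m\ge1).$$

Discrete, multimodal and Gaussian components are allowed.

After whitening, the observations are $x=Us$ with $U$ in the orthogonal group $O(d)$. The model output is $Vx=Ws$, where $V\in O(d)$ and $W=VU$. Since $V\mapsto VU$ is an isometry, we take $U=I$ until Section V. The columns of $W$ are denoted by $w_j$.

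We call $W$ **separating** if $Ws$ has independent components. If at most one source is Gaussian, the separating matrices are the signed permutations [6].

For a law $P$ on $\mathbb R^d$, let $\rho_W$ be the law of $Wx$, $x\sim P$, minus the product of its marginals. The **energy** is

$$F_P(W)=\iint k(a,b)\,d\rho_W(a)\,d\rho_W(b).\tag{2}$$

Up to a factor of 2 this is the cost of [12]. We write $F$ when $P$ is the law of $s$.

Throughout, $\Omega$ is an antisymmetric matrix of operator norm at most 1, and a prime denotes the derivative at $t=0$ along $e^{t\Omega}W$. Both parts of $\rho_W$ are differentiated. (The update in [12] holds the reference samples fixed during each step. We do not analyze that variant.) We call $W$ a **stable point** of a function $f$ if $f'=0$ and $f''\ge0$ for all $\Omega$. Every local minimum of a smooth function is stable.

Definition 1 (Optimal kernel): A kernel is **optimal** for $\mathcal S_K$ if, for every $s\in\mathcal S_K$, every local minimum of $F$ on $O(d)$ is separating.

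## III. Translation Invariant Kernels

Definition 2 (Spectral density): A translation invariant kernel has **spectral density** $\lambda\ge0$ if

$$\iint k\,d\rho\,d\rho=\int|\hat\rho(t)|^2\lambda(t)\,dt$$

for all real Schwartz functions $\rho$ of integral zero, and if $0<\int|t|^2(1+|t|)^{-q}\lambda(t)\,dt<\infty$ for some $q\ge0$.

This covers the Gaussian, Laplace, Matérn and Plummer kernels of every width. It also covers the Coulomb kernel, $\lambda\propto|t|^{-2}$, and the energy distance, $\lambda\propto|t|^{-d-1}$.

Theorem 1 (Spurious minima): Let $d\ge2$ and let $k$ have a spectral density. There exist $s\in\mathcal S_1$ with non-Gaussian components and smooth densities, and a compact set $\mathcal C\subset O(d)$ containing no separating matrix, such that

$$\min_{\mathcal C}F<\min_{\partial\mathcal C}F.\tag{3}$$

Hence $k$ is not optimal for any $\mathcal S_K$.

Proof. *Step 1: Linearization.* Let $\mathcal U$ be the space of real Schwartz functions on $\mathbb R$ whose moments of orders 0, 1, 2 vanish. For $u_1,\dots,u_d\in\mathcal U$ put $\psi_j(\tau)=e^{\tau^2/2}\hat u_j(\tau)$, where $\hat u(\tau)=\int e^{i\tau x}u(x)\,dx$. With $d\mu=e^{-|t|^2}\lambda(t)\,dt$, define

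$$D_w\psi(t)=\psi(w\cdot t)-\sum_i\psi\big((w\cdot e_i)\,t_i\big),\qquad Q(W)=\Big\|\sum_jD_{w_j}\psi_j\Big\|^2_{L^2(\mu)}.$$

For $|v|\le1$ we have

$$e^{-|t|^2/2}|\psi_j(v\cdot t)|=|\hat u_j(v\cdot t)|\,e^{-(|t|^2-(v\cdot t)^2)/2}\le C|t|(1+|t|)^{-q},\tag{4}$$

where $C$ is a Schwartz seminorm of $u_j$. Thus $w\mapsto D_w\psi_j$ is continuous in $L^2(\mu)$, and $Q$ depends continuously on the $u_j$ in the uniform norm.

Suppose that the $u_j$ are nonzero and compactly supported, and let $\phi$ be the standard normal density. For small $\epsilon>0$, the functions $\phi+\epsilon u_j$ are standardized non-Gaussian densities bounded by $2\phi$. They define a vector in $\mathcal S_1$, because $\int|x|^m\phi\le m!/2$ for $m\ge3$. Moreover,

$$\hat\rho_W(t)=e^{-|t|^2/2}\Big[\prod_j\big(1+\epsilon\psi_j(w_j\cdot t)\big)-\prod_{i,j}\big(1+\epsilon\psi_j(W_{ij}t_i)\big)\Big].$$

This is a polynomial in $\epsilon$ without constant term. In each product the squared arguments sum to $|t|^2$. Distributing the Gaussian over the factors therefore shows that every coefficient obeys a bound like (4), uniformly in $W$. Hence $F/\epsilon^2\to Q$ uniformly.

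Compactly supported functions are dense in $\mathcal U$, as one sees by cutting off and correcting three moments. So it suffices to prove (3) for $Q$, with arbitrary $u_j\in\mathcal U$ and a set $\mathcal C$ containing no signed permutation.

*Step 2: A rotation in one plane.* Let $R_\theta$ rotate the first two coordinates by $\theta\in[0,\pi/2]$. Its first two columns contribute to $Q$ through the six linear forms

$$t_1\cos\theta+t_2\sin\theta,\quad -t_1\sin\theta+t_2\cos\theta,\quad t_1\cos\theta,\quad t_2\sin\theta,\quad -t_1\sin\theta,\quad t_2\cos\theta.$$

For $p>2$ let $f(\theta)=\sum_\ell\int|\ell(t)|^p\,d\mu$, summed over these forms. Put

$$I_p=\int(|t_1|^p+|t_2|^p)\,d\mu\in(0,\infty),\qquad a_p=\frac2\pi\int_0^{\pi/2}(\cos^p\theta+\sin^p\theta)\,d\theta.$$

The function $f$ is continuous and $f(0)=f(\pi/2)=2I_p$. Its mean over $[0,\pi/2]$ is

$$a_p\Big(\int(t_1^2+t_2^2)^{p/2}d\mu+I_p\Big)\le a_p\big(2^{p/2-1}+1\big)I_p.$$

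At $p=2$ we have $a_p=1$ and $da_p/dp=\frac12-\ln2$. So the factor in front of $I_p$ equals 2 there and has derivative $1-\frac32\ln2<0$. Fix $p>2$ for which this factor is below 2. Then there are $\theta_1<\theta_2<\theta_3$ in $(0,\pi/2)\setminus\{\pi/4\}$ with

$$f(\theta_2)<\min\{f(\theta_1),f(\theta_3)\}.\tag{5}$$

By dominated convergence, (5) persists if $|\tau|^p$ is replaced by $b(\tau)^2$ for a suitable real, even $b\in C_c^\infty(\mathbb R\setminus\{0\})$. We make this replacement in $f$.

Take $\psi_1=\psi_2=b(\tau)e^{i\omega\tau}$, which comes from an element of $\mathcal U$, and put

$$h_\theta=D_{R_\theta e_1}\psi_1+D_{R_\theta e_2}\psi_2.$$

At each of the three angles the six forms are distinct. Since $\mu$ has a density, the Riemann–Lebesgue lemma gives, as $\omega\to\infty$,

$$\|h_{\theta_i}\|^2\to f(\theta_i),\qquad h_{\theta_i}\to0\ \text{ weakly in }L^2(\mu).\tag{6}$$

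For $d=2$ this finishes the proof, with $\mathcal C=\{R_\theta:\theta_1\le\theta\le\theta_3\}$.

*Step 3: The other directions.* For $j\ge3$ take $\psi_j(\tau)=T\tau^4$, that is, $u_j=T\phi^{(4)}$. Let $Y$ range over the antisymmetric matrices with $Y_{12}=0$. As $T\to\infty$,

$$Q(e^{Y/T}R_\theta)\to\|h_\theta+Z(Y)\|^2,\qquad Z(Y)=4\sum_{j\ge3}\sum_{i\ne j}Y_{ij}\,t_it_j^3,$$

uniformly in $\theta$ and in bounded $Y$. The linear map $Z$ is injective, since a nonzero polynomial vanishes only on a null set. Its range is finite dimensional. By (5) and (6) we can therefore fix $\omega$ such that

$$\|h_{\theta_2}\|<\operatorname{dist}(h_{\theta_i},\operatorname{range}Z),\qquad i=1,3.$$

Next fix $R$ so large that $\|h_\theta+Z(Y)\|>\|h_{\theta_2}\|$ whenever $|Y|=R$. The limit function is then larger on the whole boundary of $[\theta_1,\theta_3]\times\{|Y|\le R\}$ than at $(\theta_2,0)$.

For large $T$, the map $(\theta,Y)\mapsto e^{Y/T}R_\theta$ is a coordinate chart on a neighborhood of this set. The image $\mathcal C$ of the set contains no signed permutation, and (3) holds for $Q$. ■

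Inequality (3) survives every uniformly small perturbation of the cost. The trap is present at infinite sample size, and it exists for every kernel width.

## IV. An Optimal Kernel and Its Convergence Properties

In this section $k=k_r$ is the kernel (1), $s\in\mathcal S_K$, and

$$0<r\le10^{-4}K^{-1}d^{-4}.\tag{7}$$

### A. The Leading Term

We write power series as $g(z)=\sum_m\langle g_m,z^{\otimes m}\rangle$ with symmetric tensors $g_m$, and use the Frobenius norm for tensors. Symmetrization is a contraction, so $\|(gh)_m\|\le\sum_{a+b=m}\|g_a\|\|h_b\|$. Consequently the norms

$$|g|_\varrho=\sum_{m\ge0}\frac{\varrho^m}{(m!)^2}\|g_m\|$$

are submultiplicative. Let "off" set to zero the entries of a tensor whose first two indices agree. We define a Hilbert seminorm by

$$\|g\|_*^2=\sum_{m\ge2}c_m^2\|\operatorname{off}g_m\|^2,\qquad c_m=\frac{r^m}{(m!)^2}.$$

We call $g$ **mixed** if it contains no pure power $z_i^m$. In a non-constant list of $m$ indices, at least $m-1$ of the $\binom m2$ pairs of positions carry different indices. Hence

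$$\|g_m\|^2\le\tfrac m2\|\operatorname{off}g_m\|^2\qquad\text{for mixed }g.\tag{8}$$

Let $P$ have an exponential moment, and let $M(z)=\mathbb E_Pe^{z\cdot x}$. Put

$$M_W(z)=M(W^Tz),\qquad \Pi_W(z)=\prod_iM_W(z_ie_i).$$

The kernel $k_r$ is the inner product of the features $(c_m\operatorname{off}x^{\otimes m}/m!)_{m\ge2}$. It is therefore positive semidefinite, and

$$F_P(W)=\|M_W-\Pi_W\|_*^2.\tag{9}$$

The series $M_W-\Pi_W$ is mixed, so $F_P(W)=0$ if and only if the outputs are independent. The coefficients of $M$ grow at most geometrically. Hence (9) is a series of polynomials in $W$ which converges locally uniformly for complex $W$. Thus $F_P$ is real analytic and may be differentiated degree by degree.

From now on $M$ belongs to the sources $s$. Let $\kappa_{jm}$ be the $m$-th cumulant of $s_j$, and define the **non-Gaussianity**

$$\gamma_j=\sum_{m\ge3}\frac{r^{2m}\kappa_{jm}^2}{(m!)^6}.$$

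It vanishes if and only if $s_j$ is Gaussian. With $\beta=81dK^2r^2$, the bound $\|M_m\|\le(\sqrt dK)^m$ and $M_1=0$ give

$$|M-1|_{9r}\le\beta/2,\qquad|\log M|_{9r}\le\beta.\tag{10}$$

In particular $\sum_j\gamma_j\le|\log M|_r^2\le1$.

Lemma 1 (Leading term): The series $L=\log M_W-\log\Pi_W$ is mixed, has no terms of degree below 3, and satisfies

$$\|L\|_*^2=J(W):=\sum_j\gamma_j\Big(1-\sum_iW_{ij}^4\Big).\tag{11}$$

Proof. The coefficient of degree $m$ of $\log M_W$ is $T_m=\sum_j\kappa_{jm}w_j^{\otimes m}/m!$. The series $\log\Pi_W$ consists of exactly the pure powers in $\log M_W$, including the quadratic term $|z|^2/2$. For $m\ge3$, therefore, $\operatorname{off}L_m=\operatorname{off}T_m$. The tensors

$$\operatorname{off}w_j^{\otimes m}=\operatorname{off}(w_j\otimes w_j)\otimes w_j^{\otimes(m-2)}$$

are mutually orthogonal and have squared norms $1-\sum_iW_{ij}^4$. ■

The function $J$ controls the distance to separation. Since $\sum_iW_{ij}^4\le\max_i|W_{ij}|$,

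$$\sum_j\gamma_j\min_{i,\pm}|w_j\pm e_i|^2\le2J(W).\tag{12}$$

### B. The Remainder

We treat the exact model and perturbed data together. Let $\widehat P$ be any law with an exponential moment, for example an empirical distribution. Write $\widehat M$ for its moment series and $\widehat F=F_{\widehat P}$. Put

$$\Delta=|\widehat M-M|_{9r},\qquad\Gamma^2=\sum_j\gamma_j|\Omega w_j|^2,\qquad S=\sqrt J+\Gamma,\qquad\alpha=5\cdot10^{-6}d^{-6}.$$

Thus $\Gamma$ measures the speed of the rotation, with each source weighted by its non-Gaussianity.

Lemma 2 (Relative error): If $3d\Delta\le\alpha\sqrt{J(W)}$, then at $W$, for all $\Omega$,

$$|\widehat F'-J'|\le10\alpha\sqrt J\,S,\qquad|\widehat F''-J''|\le10\alpha S^2.$$

Proof. *Step 1: Decomposition.* We have $\widehat F=\|L+H\|_*^2$ with $H=BL+G$, where

$$B=\int_0^1\exp\big(\tau\log M_W+(1-\tau)\log\Pi_W\big)\,d\tau-1,$$

$$G=(\widehat M_W-M_W)-(\widehat\Pi_W-\Pi_W).$$

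For a series depending on $W$, put $[g]=|g|_{3r}+|g'|_{3r}+\frac12|g''|_{3r}$. By the Leibniz rule this is again submultiplicative.

Let $g$ be a fixed series and let $E$ be either $I$ or $e_ie_i^T$. The coefficients of $g(W^TEz)$ are $(EW)^{\otimes m}g_m$, and their $l$-th derivatives have norm at most $m^l\|g_m\|$. As $1+m+m^2/2\le3^m$, we get $[g(W^TEz)]\le|g|_{9r}$.

By (10), $[\log M_W]\le\beta$ and $[\log\Pi_W]\le d\beta$. The hypothesis and $J\le1$ give $d\Delta\le\alpha$. Using (7), and telescoping the product in $\widehat\Pi_W-\Pi_W$, we obtain

$$[B]\le e^{d\beta}-1\le2d\beta\le\alpha,\qquad[G]\le\Delta+d\Delta(1+\beta+\Delta)^{d-1}\le3d\Delta\le\alpha\sqrt J.\tag{13}$$

The series $B$, $B'$, $B''$ have no terms of degree below 2.

*Step 2: Derivatives of $L$.* For $m\ge3$ let $\tau_m^2=\sum_j(\kappa_{jm}/m!)^2|\Omega w_j|^2$, so that $\sum_mc_m^2\tau_m^2=\Gamma^2$. If $\Omega$ acts on one slot of $T_m$, the result has norm $\tau_m$, by orthogonality in the other slots. Since $L_m$ is a fixed orthogonal projection of $T_m$,

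$$\|L_m'\|\le m\tau_m,\qquad\|L_m''\|\le m^2\tau_m.\tag{14}$$

Let $N$ multiply the coefficient of degree $m$ by $m$. Then $\|N^{-1}L'\|_*\le\Gamma$ and $\|N^{-2}L''\|_*\le\Gamma$.

*Step 3: Multiplication recovers the lost powers of $m$.* For $a,b\ge2$ and $m=a+b$,

$$\frac{c_m}{c_ac_b}=\binom ma^{-2}\le\binom m2^{-2}\le m^{-5/2}.$$

By (8) and (14), $c_b\|L_b^{(l)}\|\le b^{\,l+1/2}\xi_{l,b}$ for $l=0,1,2$, where the sequence $\xi_l$ has $\ell^2$ norm $\sqrt J$ for $l=0$ and $\Gamma$ for $l=1,2$. If $g$ has no terms of degree below 2, it follows that

$$m^{2-l}c_m\|(gL^{(l)})_m\|\le\sum_{a+b=m}c_a\|g_a\|\,\xi_{l,b}.$$

Young's convolution inequality gives $\|N^{2-l}(gL^{(l)})\|_*\le|g|_r\|\xi_l\|_2$. We apply this with $g=B,B',B''$. For $G$ and its derivatives we use $\|N^2g\|_*\le|g|_{3r}$. With (13) we get

$$\|N^2H\|_*\le2\alpha\sqrt J,\qquad\|NH'\|_*\le2\alpha S,\qquad\|H''\|_*\le4\alpha S.$$

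*Step 4: Conclusion.* Differentiate $\widehat F-J=2\langle L,H\rangle_*+\|H\|_*^2$, and move powers of $N$ across the inner products. This yields

$$|\widehat F'-J'|\le4\alpha\Gamma\sqrt J+4\alpha\sqrt J\,S+8\alpha^2\sqrt J\,S,$$

$$|\widehat F''-J''|\le4\alpha\Gamma\sqrt J+8\alpha\Gamma S+8\alpha\sqrt J\,S+24\alpha^2S^2.$$

Both claims follow, since $\Gamma\le S$ and $4\Gamma\sqrt J\le S^2$. ■

### C. The Landscape of the Leading Term

For equal weights, minimizing $J$ is the $\ell^4$ maximization problem of [22], whose local optima are treated in [14], [20]. We claim no novelty for that case. We need arbitrary weights and approximate stationarity, with a tolerance that does not depend on the weights.

Lemma 3 (No approximately stable points): Let $\gamma_1,\dots,\gamma_d\ge0$ be arbitrary and $\epsilon=10\alpha$. Suppose that at $W$, for all $\Omega$,

$$|J'|\le\epsilon\sqrt J\,S,\qquad J''\ge-\epsilon S^2.\tag{15}$$

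Then $J(W)=0$.

Proof. Suppose not, and rescale the weights so that $J(W)=1$. Put $u_j=1-\max_iW_{ij}^2$. Then

$$u_j\le1-\sum_iW_{ij}^4\le2u_j,\qquad\text{so}\qquad\tfrac12\le\sum_j\gamma_ju_j\le1.$$

Call column $j$ *aligned* if $u_j\le\eta:=1/(72d^2)$.

*Step 1: Some non-aligned column has weight at least $1/d$.* Choose a column $j$ which contributes at least $1/d$ to $J$. If it is not aligned, we are done. Otherwise $\gamma_ju_j\ge1/(2d)$ implies $\gamma_j\ge36d\ge72$.

Put $b_{lj}=\sum_kW_{kl}W_{kj}^3$. By Parseval's identity,

$$\sum_{l\ne j}b_{lj}^2=\sum_kW_{kj}^6-\Big(\sum_kW_{kj}^4\Big)^2=\sum_{k<k'}W_{kj}^2W_{k'j}^2\big(W_{kj}^2-W_{k'j}^2\big)^2.$$

The pairs containing the largest entry contribute at least $(1-u_j)u_j(1-2u_j)^2\ge u_j/4$. So there is $l\ne j$ with

$$|b_{lj}|\ge b:=\tfrac12\sqrt{u_j/d},\qquad\text{where}\qquad b\sqrt{\gamma_j}\ge\frac1{3d}.$$

Take $\Omega=w_lw_j^T-w_jw_l^T$. Then $\Gamma^2=\gamma_j+\gamma_l\ge1$ and $J'=-4(\gamma_jb_{lj}-\gamma_lb_{jl})$. By (15),

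$$|\gamma_jb_{lj}-\gamma_lb_{jl}|\le\epsilon\Gamma/2.\tag{16}$$

Suppose that column $l$ is aligned. Orthogonality of the two columns gives

$$b_{lj}+b_{jl}=\sum_kW_{kj}W_{kl}\big(W_{kj}^2+W_{kl}^2-1\big).$$

Their largest entries lie in different rows. These two rows contribute at most $u_j\sqrt{u_l}$ and $u_l\sqrt{u_j}$ in modulus. By Cauchy–Schwarz, the other rows contribute at most $\sqrt{u_ju_l}$ together. Thus $|b_{lj}+b_{jl}|\le3\sqrt{\eta u_j}\le b/2$.

Hence $-b_{jl}$ has the sign of $b_{lj}$ and modulus at least $b/2$. The left side of (16) is then at least $\Gamma^2b/2\ge\Gamma/(6d)$, which is impossible. So column $l$ is not aligned.

If $\gamma_l<1/d$, then (16) and $|b_{jl}|\le1$ give

$$\frac{\sqrt{\gamma_j}}{3d}\le\gamma_jb\le\frac1d+\epsilon\sqrt{\gamma_j}.$$

This forces $\gamma_j\le36$, a contradiction. Therefore $\gamma_l\ge1/d$.

*Step 2: A direction of descent.* Choose $(i,j)$ to maximize $\gamma_jW_{ij}^2$ over all rows and all non-aligned columns. Put $a=W_{ij}$ and $p=a^2$. By Step 1,

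$$\gamma_jp\ge d^{-2},\qquad1/d\le p<1-\eta.$$

An aligned column $l$ has $W_{il}^2\le1-p<1-\eta$. Its largest entry is therefore not in row $i$, and $W_{il}^2\le u_l$. Consequently

$$\sum_{l\text{ aligned}}\gamma_lW_{il}^2\le1,\qquad\sum_{l\text{ aligned}}\gamma_lW_{il}^4\le\eta.\tag{17}$$

Take $\Omega=e_iw_j^T-w_je_i^T$, which has norm $\sqrt{1-p}$. Direct multiplication gives

$$W'_{kl}=\delta_{ki}\delta_{lj}-W_{kj}W_{il},\qquad(W''+aW')_{kl}=2a\delta_{ki}\delta_{lj}-\delta_{ki}W_{il}-\delta_{lj}W_{kj}.$$

Put $X=\sum_{l\ne j}\gamma_lW_{il}^4+\gamma_j\sum_{k\ne i}W_{kj}^4$. Then

$$-\tfrac14(J''+aJ')=3\sum_{k,l}\gamma_lW_{kl}^2(W'_{kl})^2-X\ge3\gamma_jp(1-p)^2+(3p-1)X,\tag{18}$$

where we kept only the terms with $k=i$ or $l=j$.

If $p\ge1/3$, the right side of (18) is at least $\gamma_j\eta^2$. If $p<1/3$, the choice of $(i,j)$ and (17) give $X\le2\gamma_jp(1-p)+\eta$. The right side is then at least

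$$\gamma_jp(1-p)(1+3p)-\eta\ge\gamma_jp-\eta\ge\gamma_jp/2\ge\gamma_j\eta^2.$$

On the other hand, the choice of $(i,j)$ and (17) also give

$$\Gamma^2=\gamma_j(1-p)+\sum_{l\ne j}\gamma_lW_{il}^2\le d\gamma_j+1.$$

So $S\le S^2\le4+2d\gamma_j\le5d^2\gamma_j$. Now (15) implies $4\gamma_j\eta^2\le10\epsilon d^2\gamma_j$, that is, $\epsilon\ge d^{-6}/12960$. But $\epsilon=d^{-6}/20000$. ■

### D. Optimality and Convergence

Theorem 2 (Optimal kernel): Let $d\ge2$ and $s\in\mathcal S_K$, and let $k=k_r$ with $r$ as in (7).

(A) Every stable point of $F$ is separating. In particular, $k_r$ is optimal for $\mathcal S_K$.

(B) For every law $\widehat P$ with an exponential moment, every stable point $W$ of $\widehat F$ satisfies $\sqrt{J(W)}\le10^6d^7\Delta$.

(C) Let $\widehat P$ be the empirical law of $n$ independent copies of $s$. With probability at least $1-\delta$, all stable points of $\widehat F$ satisfy

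$$J(W)\le\frac{2\cdot10^7\,d^7}{\delta\,n}.$$

Proof. If (B) failed at $W$, we would have $J>0$ and $3d\Delta\le\alpha\sqrt J$. Stability and Lemma 2 would give (15), contradicting Lemma 3.

For (A), take $\Delta=0$. Then $J=0$, so $L=0$ by (8) and (11). Hence $M_W=\Pi_W$, and the outputs are independent.

For (C), we have

$$\mathbb E\|\widehat M_m-M_m\|^2\le\frac{\mathbb E|s|^{2m}}{n\,(m!)^2}\le\frac{(2\sqrt dK)^{2m}}n.$$

Minkowski's inequality gives $(\mathbb E\Delta^2)^{1/2}\le36\,r\sqrt dK/\sqrt n$. The claim follows from (B), (7) and Markov's inequality. ■

The kernel does not depend on the order at which a source first differs from a Gaussian, nor on the size of the difference. These enter only the accuracy, through $\gamma_j$ in (12). Part (B) also covers data which follow the ICA model only approximately. The constants have not been optimized.

Corollary 1 (Convergence of learning): From almost every initial point, the gradient flow of $F$ on $O(d)$ converges to a separating matrix. If at most one source is Gaussian, the convergence is eventually exponential. From almost every initial point, the gradient flow of $\widehat F$ converges to a point satisfying the bound in (B).

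Proof. Both costs are analytic on a compact manifold, so every trajectory converges to a critical point, by Łojasiewicz's theorem. At a critical point which is not stable, the derivative of the time-one map has an eigenvalue larger than 1. For a diffeomorphism, the initial points whose orbits converge to such fixed points form a null set [18]. Theorem 2 applies to all other limits.

At a signed permutation, $J=0$ and $J''=4\Gamma^2$. Lemma 2 with $\Delta=0$ gives $F''\ge3\Gamma^2$. If at most one $\gamma_j$ vanishes, this is positive for $\Omega\ne0$. The Hessian is then positive definite, which gives exponential convergence. ■

## V. Application: Independent Component Analysis with Arbitrary Sources

Now let $x=As$, where $A$ is invertible and the components of $s$ are independent and non-constant. We assume no moments. We reduce this model to $\mathcal S_4$ with two known tools, symmetrized M-estimation of scatter [8] and Gaussian damping [2].

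### A. The Method

Let $q<1$ bound the mass of every atom of every source. Fix $\nu\ge3d$ with $\nu/(\nu+d)>q$. For continuous sources $\nu=3d$ will do. The **scatter matrix** of a law $P$ is the positive definite minimizer $\Sigma$ of

$$(\nu+d)\,\mathbb E_P\ln\frac{\nu+x^T\Sigma^{-1}x}{\nu+|x|^2}+\ln\det\Sigma.\tag{19}$$

We use the following facts from [8, Sections 4 and 6]. Suppose that $P(\mathcal V)<(\nu+\dim\mathcal V)/(\nu+d)$ for every proper linear subspace $\mathcal V$. Then the minimizer exists, is unique, and is equivariant under invertible linear maps. The minimizer $\widehat\Sigma$ for $n$ independent samples exists with probability tending to one, and $\widehat\Sigma-\Sigma=O_P(n^{-1/2})$.

Given $2n$ independent observations, the method has five steps.

1. Form the differences of $n$ disjoint pairs.
2. Compute their scatter matrix $\widehat\Sigma$, and map each difference $x$ to $v=(\nu\widehat\Sigma)^{-1/2}x$.
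3. Form the mixture of the Gaussians $N(v,I)$, with weights proportional to $e^{-|v|^2}$.
4. Apply $\widehat C^{-1/2}$, where $\widehat C$ is the second moment matrix of the mixture. Call the resulting law $\widehat P$.
5. Find any stable point $V$ of $F_{\widehat P}$ for the kernel $k_r$ with $r=10^{-4}/(4d^4)$. Output $V\widehat C^{-1/2}(\nu\widehat\Sigma)^{-1/2}$.

### B. Consistency of All Local Minima

Theorem 3 (Distribution-free ICA): Suppose that at most one source is Gaussian. There is a positive definite diagonal matrix $D$ such that

$$\sup_V\ \min_{\mathsf P}\ \big\|V\widehat C^{-1/2}(\nu\widehat\Sigma)^{-1/2}A-\mathsf PD\big\|=O_P(n^{-1/2}).$$

Here $V$ ranges over all stable points of $F_{\widehat P}$, and $\mathsf P$ over the signed permutations. The implied constants may depend on the model.

Proof. *Step 1: The population.* After taking differences, the sources are independent and symmetric, with atoms of mass at most $q$. By Cramér's decomposition theorem, at most one of them is Gaussian. Conditioning on all sources but one shows that every proper subspace has probability at most $q$. So the facts about (19) apply.

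The law of $s$ is invariant under sign changes of its components. Uniqueness and equivariance therefore show that $A^{-1}\Sigma A^{-T}$ is diagonal. Hence

$$v=(\nu\Sigma)^{-1/2}x=U\tilde s,$$

where $U$ is orthogonal and $\tilde s$ is a positive rescaling of the components of $s$.

Stationarity of (19) under scaling of $\Sigma$ gives $\mathbb E[|v|^2/(1+|v|^2)]=d/(\nu+d)\le1/4$. Since $1-e^{-y}\le2y/(1+y)$ for $y\ge0$,

$$\prod_j\mathbb Ee^{-\tilde s_j^2}=\mathbb Ee^{-|v|^2}\ge\tfrac12.$$

Under the law reweighted by $e^{-|v|^2}$, the $\tilde s_j$ are thus independent and symmetric, with $\mathbb Ee^{\tilde s_j^2}\le2$. Let $\sigma_j^2$ be their variances under this law.

The population second moment matrix after smoothing is $C=U\operatorname{diag}(1+\sigma_j^2)U^T$. So the method produces the law of $Us^*$, where

$$s_j^*=\frac{\tilde s_j+g_j}{\sqrt{1+\sigma_j^2}}$$

and the $g_j$ are independent standard Gaussians. Moreover $C^{-1/2}(\nu\Sigma)^{-1/2}A=UD$ for a positive definite diagonal $D$.

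From $|y|\le y^2+\frac14$ we get $\mathbb Ee^{|s_j^*|}\le2e^{1/4}\cdot2e^{1/2}<16$. Jensen's inequality gives $\mathbb Ee^{|s_j^*|/4}\le2$, and so $s^*\in\mathcal S_4$.

Suppose that $s_j^*$ is Gaussian. Dividing characteristic functions shows that the reweighted $\tilde s_j$ is Gaussian, and it is not constant. Before reweighting, its density is then the exponential of a quadratic, so it was Gaussian already. Hence $s^*$ has at most one Gaussian component.

*Step 2: The sample.* The transformed sample points are $Rv^{(1)},\dots,Rv^{(n)}$, where the $v^{(i)}$ are independent copies of $v$ and $R=\widehat\Sigma^{-1/2}\Sigma^{1/2}=I+O_P(n^{-1/2})$. The tensors $f_m(y)=e^{-|y|^2}y^{\otimes m}/m!$ satisfy

$$\|f_m(y)\|\le e^{|y|-|y|^2},\qquad|y|\,\|Df_m(y)\|\le(|y|+2|y|^2)\,e^{|y|-|y|^2}.$$

So $f_m(Rv)$ is bounded, and Lipschitz in $R$ near $I$, uniformly in $m$ and $v$. The variance bound for averages, summed over $m$, now applies. It shows that the series with coefficients $\frac1n\sum_if_m(Rv^{(i)})$ differs from the series with coefficients $\mathbb Ef_m(v)$ by $O_P(n^{-1/2})$, in every norm $|\cdot|_\varrho$.

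To obtain the moment series of $\widehat P$, we divide by the constant term, multiply by $e^{|z|^2/2}$, and substitute $\widehat C^{-1/2}z$ for $z$. Each operation preserves the order of the error:

- The population constant term is at least $1/2$.
- The norms are submultiplicative.
- The matrices $\widehat C^{-1/2}$ and $C^{-1/2}$ are contractions at distance $O_P(n^{-1/2})$, and their $m$-th tensor powers differ by at most $m$ times this distance.

Therefore $\Delta=O_P(n^{-1/2})$.

Theorem 2(B) and (12) show that at least $d-1$ columns of $VU$ are within $O_P(n^{-1/2})$ of signed coordinate vectors, uniformly in $V$. By orthogonality, $VU$ is equally close to a signed permutation. Since $\widehat C^{-1/2}(\nu\widehat\Sigma)^{-1/2}A=UD+O_P(n^{-1/2})$, the theorem follows. ■

The kernel in Theorem 3 depends only on the dimension. By Corollary 1, gradient flow reaches one of the stable points in the theorem from almost every starting point.
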